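# The Price of Forgetting in Shielding Regular Safety Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A look-ahead shield aims to keep the probability of a safety violation in the next $H$ steps below a threshold $p$, at every step. Meeting this constraint can require memory, yet the backup policies used for shielding are usually memoryless. We determine how much safety this costs. Whenever some policy meets the threshold $p$, a deterministic memoryless policy meets the threshold $2p-p^2$. Such a policy, and a shield around it, can be computed in time polynomial in the size of the model and $\log H$. The threshold $2p-p^2$ is optimal as $H\to\infty$, even for randomized controllers with $o(\sqrt H)$ memory states. We also show that $\sqrt H$ is, up to logarithmic factors, the number of memory states needed to control a single window almost optimally.

## 1 Introduction

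Shielding [2] protects a reinforcement learning (RL) agent by overriding its dangerous actions. In the framework of [1], a regular safety property is monitored by a finite automaton, and the probability of a violation within $H$ steps must never exceed $p$. When the 'task policy' fails this check, control passes to a 'backup policy'.

The backup policy of [1] sees only the current states of the environment and the automaton, and it is trained on a discounted cost. The safety analysis assumes that it meets the threshold $p$ [1, Assumption 6.4]. However, at any moment $H$ overlapping windows are open, each with its own deadline, and a memoryless policy knows nothing of the risk already taken in them. This raises a question: *if the constraint can be met at all, how closely can it be met by a policy that forgets?*

Our contributions are as follows:

(1) We show that feasibility at threshold $p$ yields a memoryless shield, with a deterministic backup policy, at threshold $2p-p^2$. It is computable in polynomial time and its guarantee holds for every task policy. For comparison, the best threshold guaranteed by discounting is asymptotically $4p(1-p)$, for $p\le 1/2$.

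(2) We prove that $2p-p^2$ is asymptotically optimal for every $p$. Randomization and $o(\sqrt H)$ memory states give no improvement, even for an invariant property.

(3) We show that $O(\epsilon^{-2}\sqrt H\log^2H)$ memory states suffice to minimize the risk of a single window to within $\epsilon$, in an MDP of any size, and that $\Omega(\sqrt H)$ states are necessary. Thus a deadline requires about half the bits of a step counter.

## 2 Related Work

**Window Constraints.** The constraint of [1] is a global window PCTL property. Policies for PCTL can require memory and randomization [3]. For global window formulas with linear inequalities, Bordais et al. [4] prove that synthesis is undecidable in general and NP-complete over deterministic memoryless policies. Ohlmann et al. [13] treat a fragment of safe PCTL by adding real-valued counters to the state. These works keep the threshold fixed, whereas we ask how far it must move for memory to become unnecessary.

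**Shielding.** Heck et al. [10] show that a probabilistic shield cannot in general be both safe and maximally permissive, and they also construct memoryless shields. Their specification is one unbounded reachability constraint from the initial state. Our shield draws on leaky-bucket traffic bounds [9], memoryless strategies in energy games [5], and games between a controller and a stopper [11].

**Memory.** Chatterjee and Ibsen-Jensen [8] bound the memory of counter-based finite-horizon policies in terms of the number of MDP states. Our upper bound is independent of that number. Randomized counters go back to Morris [12], but an approximate counter alone does not suffice here, since an error of one step can change the risk from 0 to 1. Our lower bound uses the difficulty of summing coin flips with little memory, known from the coin problem [6, 7]. The estimate we need (Lemma B.1) follows from the mass-spreading argument of Paterson et al. [14], and we claim no novelty for it.

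## 3 Preliminaries

**Product MDP.** As in [1], we compose a finite labelled MDP with a deterministic automaton for the bad prefixes of the safety property, and reset the automaton after each violation. The result is a finite MDP with states $Y$, transition probabilities $P(y'\mid y,a)$, initial state $y_0$ and accepting states $F\subseteq Y$. Entering $F$ is a *violation*. The probabilities are assumed known. For $u:Y\to\mathbb R$ we write
$$K_au(y)=\sum_{y'\notin F}P(y'\mid y,a)\,u(y').$$
A *policy* maps each history $h=y_0a_0\dots y_t$ to a distribution over actions. We write $\tau=\min\{t\ge1:y_t\in F\}$.

**Definition 3.1** (Window risk). *For a history $h$ ending at time $t$, let*
$$R^\pi_k(h)=\Pr{}^\pi\big(y_{t+i}\in F\text{ for some }1\le i\le k\mid h\big).$$
*The window risk of $\pi$ is the supremum of $R_H^\pi(h)$ over histories of positive probability. The policy is $(H,p)$-safe if its window risk is at most $p$.*

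At a non-accepting state, $R_H^\pi$ is the probability of $\lozenge^{\le H}\mathit{accept}$ that the shield of [1] checks at runtime. Parts of [1, Appendix G] average this probability over the current state. We use the conditional constraint throughout.

**Definition 3.2** (Controller). *An $N$-state controller has a memory with $N$ possible values. It draws its action from the current product state and memory. After seeing the next state, it draws a new memory value from the old value and the observed transition. These two draws may share randomness, and the initial memory may be random. A controller with $N=1$ is memoryless.*

## 4 Problem Setup

Throughout, $0<p<1$ and $H\ge2$.

**Problem 4.1** (Price of forgetting). *Determine*
$$\Psi_N(p,H)=\sup_{\mathcal M}\ \inf_{\pi}\ (\text{window risk of }\pi\text{ in }\mathcal M),$$
*where $\mathcal M$ ranges over product MDPs that admit an $(H,p)$-safe policy, and $\pi$ ranges over $N$-state controllers.*

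**Comparison to discounting.** A natural memoryless candidate minimizes the discounted cost $\mathbb E[\gamma^{\tau-1}]$ of the first violation, where $0<\gamma<1$.

**Proposition 4.2.** *Consider a state from which an $(H,p)$-safe policy exists. The worst-case $H$-step risk from that state of a discounted-optimal policy is exactly*
$$\min\left\{1,\ \frac{p}{\gamma^{H-1}\,(1-(1-p)\gamma^H)}\right\}.$$
*For $p\le1/2$, the infimum of this quantity over $\gamma$ tends to $4p(1-p)$ as $H\to\infty$.*

For small $p$, even a perfectly tuned discount factor therefore loses a factor of four. We show next that the unavoidable factor is two.

## 5 Shielding without memory

In place of discounting, we multiply the value by a factor $\theta>1$ for each step survived, and cap the result at 1. The cap limits how far a safe future can compensate for present risk.

**Definition 5.1** (Certificate). *A $\theta$-certificate is a set $W\subseteq Y$ with a function $U:W\to[\theta^{-(H-1)},1]$ such that every $y\in W$ has a permitted action. An action $a$ is permitted at $y$ if all its successors lie in $W$ and*
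$$\theta K_aU(y)\ge U(y).$$

**Algorithm 1** Memoryless shielding

> **Input:** a $\theta$-certificate $(W,U)$ with $y_0\in W$.
> Fix a permitted action $\pi_{\rm safe}(y)$ for each $y\in W$.
> **for** $t=0,1,\dots$ **do**
> - Obtain an action $a$ from the task policy.
> - Play $a$ if it is permitted at $y_t$, and play $\pi_{\rm safe}(y_t)$ otherwise.

**Proposition 5.2.** *For every task policy, Algorithm 1 satisfies $R_k(h)\le1-\theta^{-(k+H-1)}$ for all $k\ge1$ and all histories $h$ of positive probability.*

The task policy may depend on the history, so the guarantee also holds while it is being trained. The main point is that a certificate exists whenever the constraint is feasible.

**Theorem 5.3.** *Let $\theta^H(1-p)\ge1$. There is a $\theta$-certificate $(W,U)$ such that $W$ contains every state from which an $(H,p)$-safe policy exists. Algorithm 2 finds it by solving at most $|Y|^2$ linear programs.*

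**Corollary 5.4.** *We have*
$$\Psi_1(p,H)\le1-(1-p)^{2-1/H}<2p-p^2,$$
*and deterministic policies suffice. For rational inputs, one can either certify that no $(H,p)$-safe policy exists or compute a memoryless shield with window risk at most $2p-p^2$. This takes polynomial time with $H$ written in binary.*

**Episodic guarantees.** The loss does not recur in every window of an episode. With $\theta=(1-p)^{-1/H}$, Proposition 5.2 bounds the probability of a violation in $T$ steps by $p(T+H-1)/H$. This is within $p$ of the bound $p\lceil T/H\rceil$ proved in [1, Proposition 4.2] for policies that meet the original constraint.

## 6 Shielding with memory

The bound of Corollary 5.4 cannot be improved by a moderate amount of memory.

**Theorem 6.1.** *For every $p$ and $\epsilon>0$ there is $c>0$ such that the following holds for all large $H$. There is an MDP with $O(H)$ states, two actions and the property $\square\neg\mathit{bad}$ that admits an $(H,p)$-safe policy, but in which every controller with at most $c\sqrt H$ states has window risk at least $2p-p^2-\epsilon$.*

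Combining the two bounds solves Problem 4.1 in this range.

**Corollary 6.2.** *If $1\le N(H)=o(\sqrt H)$, then*
$$\lim_{H\to\infty}\Psi_{N(H)}(p,H)=2p-p^2 .$$

The MDP in Theorem 6.1 has two hazards, and the agent must keep them $H$ steps apart. It is offered a sequence of increasingly large gambles on its travel time. An agent that knows the time gambles until it is ahead and then stops. An agent with little memory cannot tell when it is ahead.

**A single window.** In that construction only the first window can exceed the threshold. For a single window, the square root is the correct order in every MDP.

**Theorem 6.3.** *Let $0<\epsilon<1/2$, and let $R^*=\min_\pi\Pr^\pi(\tau\le H)$.*

*(1) Every MDP has a controller with $O(\epsilon^{-2}\sqrt H\log^2H)$ states for which $\Pr(\tau\le H)\le R^*+\epsilon$. The implied constant is absolute.*

*(2) There is $c>0$, depending on $\epsilon$, such that for all large $H$ some MDP has $R^*\le\epsilon$, while every controller with at most $c\sqrt H$ states has $\Pr(\tau\le H)\ge1-\epsilon$.*

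The controller in (1) keeps a randomly rounded estimate of the time remaining. Whenever it is cheap to do so, it adopts a later deadline, and the spare time absorbs the rounding errors. The deadlines that are expensive to postpone lie in a few short intervals, so only those intervals need to be represented.

## 7 Conclusion

For long windows, forgetting squares the guaranteed survival probability, from $1-p$ to $(1-p)^2$. A polynomial-time memoryless shield attains this bound, and $o(\sqrt H)$ memory states do not improve it. Our results concern safety in a known model and give no guarantee on reward. We also leave open whether $\sqrt H\,\mathrm{polylog}(H)$ states always improve on the factor of two when all windows must be controlled at once.

## A Algorithms

For $W\subseteq Y$, let $A_W(y)$ be the set of actions at $y$ whose successors all lie in $W$.

**Algorithm 2** Computing a certificate

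> **Input:** the product MDP, $\theta$, and a cutoff $\beta$, by default $\theta^{-(H-1)}$.
> **Initialize:** $W\leftarrow Y$.
> 1. Repeatedly delete from $W$ any state with $A_W(y)=\varnothing$.
> 2. Set $C\leftarrow\varnothing$ and $u\leftarrow1$ on $W$.
> 3. While some $y\in W\setminus C$ has $\theta\max_{a\in A_W(y)}K_au(y)<1$, add $y$ to $C$ and replace $u$ by the solution of
> $$\min\sum_{z\in W}u(z)\quad\text{s.t.}\quad u\ge0,\quad u=1\text{ on }W\setminus C,\quad u(z)\ge\theta K_au(z)\ \ (z\in C,\ a\in A_W(z)).$$
> 4. If $u\ge\beta$ on $W$, return $(W,u)$. Otherwise delete the states with $u<\beta$ and go to step 1.

## B Technical Proofs

### B.1 Proof of Proposition 4.2

*Proof.* A safe policy has $\Pr(\tau>jH)\ge(1-p)^j$ for every $j$. By stochastic domination,
$$\mathbb E[\gamma^{\tau-1}]\le\sum_{j\ge0}p(1-p)^j\gamma^{jH}=\frac{p}{1-(1-p)\gamma^H}=:v .$$
A discounted-optimal policy has cost at most $v$, and its cost is at least $\gamma^{H-1}\Pr(\tau\le H)$. This gives the upper bound.

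For tightness, offer two initial actions. After the first, a violation occurs with conditional probability $p$ at each of the times $1,H+1,2H+1,\dots$. This action is safe and has cost $v$. After the second, a violation occurs only at time $H$, with probability $q$. The second action is strictly preferred whenever $q<v/\gamma^{H-1}$.

Finally, put $x=\gamma^H$. For $p\le1/2$, the supremum of $x(1-(1-p)x)$ on $(0,1)$ is $1/(4(1-p))$. The bound is below 1 only if $\gamma^{H-1}>p$, which forces $\gamma\to1$ as $H\to\infty$. The stated limit follows. □

### B.2 Proof of Proposition 5.2

*Proof.* Permitted actions keep the state in $W$. Count time, and define $\tau$, from the end of $h$. Since every action played is permitted, $\theta^s\,1\{\tau>s\}\,U(y_s)$ is a submartingale. Hence
$$\theta^k\Pr(\tau>k\mid h)\ \ge\ \mathbb E\big[\theta^k1\{\tau>k\}U(y_k)\mid h\big]\ \ge\ \theta^{-(H-1)}. \qquad\square$$

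### B.3 Proof of Theorem 5.3 and Corollary 5.4

*Proof.* Let $Y^\circ$ be the set of states from which an $(H,p)$-safe policy exists. The continuation of a safe policy after a history of positive probability is again safe. Safe policies therefore stay in $Y^\circ$ and use only actions in $A_{Y^\circ}$.

Suppose every state of $W$ has an action in $A_W$. Define on $[0,1]^W$ the monotone map
$$\mathcal Tu(y)=\min\Big\{1,\ \theta\max_{a\in A_W(y)}K_au(y)\Big\}.$$
The iterates $U_n=\mathcal T^n1$ decrease to a fixed point $U$. Every $v\in[0,1]^W$ with $v\le\mathcal Tv$ satisfies $v\le U$. The proof has three parts.

**(1) If $Y^\circ\subseteq W$, then $U\ge\theta^{-(H-1)}$ on $Y^\circ$.** Run a safe policy from $y\in Y^\circ$ and fix $n$. Let $\sigma$ be the first $s\le n$ with $U_{n-s}(y_s)=1$. It exists because $U_0=1$.

Before $\sigma$ the cap is inactive, so $U_{n-s}(y_s)\ge\theta K_{a_s}U_{n-s-1}(y_s)$. Thus $\theta^s1\{\tau>s\}U_{n-s}(y_s)$, stopped at $\sigma$, is a supermartingale. This gives
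$$U_n(y)\ge\mathbb E\big[\theta^\sigma1\{\tau>\sigma\}\big].\tag{1}$$

Now observe the process only at multiples of $H$. Safety and $\theta^H(1-p)\ge1$ make
$$M_j=\theta^{jH}1\{\tau>jH\}$$
a submartingale with $M_0=1$. The index $J=\lceil\sigma/H\rceil$ is a bounded stopping time for the histories at these times, and $\sigma\le JH\le\sigma+H-1$. By optional stopping,
$$\mathbb E\big[\theta^\sigma1\{\tau>\sigma\}\big]\ge\theta^{-(H-1)}\,\mathbb E[M_J]\ge\theta^{-(H-1)}.$$
Combine this with Eq. 1 and let $n\to\infty$.

**(2) Steps 2 and 3 compute $U$.** We maintain the invariants
$$U\le u\le1,\qquad U<1\text{ on }C,\qquad u=\theta\max_aK_au\text{ on }C.$$
They hold initially. When $y$ is added to $C$, we have $U(y)\le\theta\max_aK_au(y)<1$, and the old $u$ is feasible for the new program. The feasible set is closed under pointwise minima, so the new $u$ is its least element. In particular $u\le1$. Also $u=\theta\max_aK_au$ on $C$, since otherwise a coordinate could be lowered.

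It remains to show $u\ge U$. At each $z\in C$ choose an action with $U(z)=\theta K_aU(z)$. Let $Q$ be the $C\times C$ matrix formed from the corresponding rows of $\theta K_a$.

Suppose $Q$ has spectral radius at least 1. By the Perron–Frobenius theorem there is $v\ge0$ with $\max v=1$ and $Qv\ge v$. Extended by zero, it satisfies $v\le\mathcal Tv$, so $v\le U$. This contradicts $U<1$ on $C$.

Hence $(I-Q)^{-1}$ exists and is nonnegative. Since $u=1\ge U$ outside $C$, the vector $d=(u-U)|_C$ satisfies $d\ge Qd$. Therefore $d\ge0$.

When the loop ends, $u=\mathcal Tu$. Thus $u\le U$, and so $u=U$.

**(3) Conclusion.** By parts (1) and (2), no state of $Y^\circ$ is ever deleted. The returned pair satisfies $u=\mathcal Tu\ge\theta^{-(H-1)}$, so it is a certificate. There are at most $|Y|$ passes with $W\neq\varnothing$, each solving at most $|Y|$ programs. This proves the theorem.

Taking $\theta=(1-p)^{-1/H}$ and $k=H$ in Proposition 5.2 gives the bound on $\Psi_1$.

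For the computational claim, put $\theta_0=(1-p)^{-1/H}$ and choose rationals
$$\theta\in[\theta_0,\ \theta_0^{1+1/(2H)}],\qquad \beta\in[\theta_0^{-(H-1/2)},\ \theta_0^{-(H-1)}].$$
Both intervals have length at least $p(1-p)/(2H^2)$, so such rationals of polynomial length can be found in polynomial time. Run Algorithm 2 with these values.

The fixed point $U$ is nondecreasing in $\theta$. Part (1), applied to $\theta_0$, therefore still gives $Y^\circ\subseteq W$. If $y_0\notin W$, no safe policy exists. Otherwise the argument of Appendix B.2 gives an $H$-step survival probability of at least $\theta^{-H}\beta\ge\theta_0^{-2H}=(1-p)^2$. □

### B.4 Proof of Theorem 6.1

We need three lemmas. In the first two, $X_1,\dots,X_n$ are independent uniform signs and $S_k=X_1+\dots+X_k$. A memory starts at a constant $M_0$. Each $M_k$ takes at most $N$ values and is generated from $(M_{k-1},X_k)$ and fresh randomness, by a rule that may depend on $k$.

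**Lemma B.1** (after [14]). $\ \mathbb E\big[\mathbb E[S_n\mid M_n]^2\big]\le(2nN)^{2/3}$.

*Proof.* For a finitely supported, centred random variable $Z$, define its potential $C_Z(u)=\mathbb E|Z-u|$. Then $\int(C_Z(u)-|u|)\,du=\mathbb EZ^2$.

Let $f_k=\mathbb E[S_k\mid M_k]$. Given $M_k$, the variables $S_k$ and $M_{k+1}$ are independent, so $f_{k+1}=\mathbb E[f_k+X_{k+1}\mid M_{k+1}]$. Jensen's inequality gives $C_{f_{k+1}}\le C_{f_k+X_{k+1}}$.

The law of $f_k+X_{k+1}$ is obtained from that of $f_k$ by at most $N$ moves. Each move splits some mass at a point $a$ equally between $a-1$ and $a+1$. It leaves the potential unchanged outside $(a-1,a+1)$. Inside this interval the new potential lies below its chord, by convexity.

Start with $D(u)=|u|$, and at each move replace $D$ by its chord over the same interval. By induction, $C_{f_n}\le D$ at the end. The final $D$ is the potential of a centred variable $Z$, so it suffices to bound $v=\mathbb EZ^2$.

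Suppose move $i$ adds the function $\varphi_i$ to $D$, and let $A_i=\int\varphi_i$. Then $v=\sum_iA_i$. The chord has constant slope and $\varphi_i$ vanishes at the endpoints, so the move increases $\int(1-D'^2)$ by exactly $\int\varphi_i'^2$. Integration by parts and Cauchy–Schwarz give
$$A_i^2=\Big(\int(u-a)\varphi_i'(u)\,du\Big)^2\le\tfrac23\int\varphi_i'^2 .$$
Initially $\int(1-D'^2)=0$. At the end it equals $2\mathbb E|Z-Z'|\le2\sqrt{2v}$, where $Z'$ is an independent copy of $Z$. There are at most $nN$ moves, so
$$\frac{3v^2}{2nN}\le\frac32\sum_iA_i^2\le2\sqrt{2v}.$$
This implies $v^{3/2}\le2nN$. □

Write $\bar\Phi$ for the upper tail of the standard normal distribution.

**Lemma B.2.** *For all $z\in\mathbb R$ and $\eta>0$ there is $c_0>0$ with the following property. If $N\le c_0\sqrt n$ and the event $E$ is determined by $M_n$ and fresh randomness, then*
$$\Pr(E,\ S_n>z\sqrt n)\le\Pr(E)\,\bar\Phi(z)+\eta .$$

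*Proof.* Otherwise there is a sequence of counterexamples with $N/\sqrt n\to0$. Then $n\to\infty$, and we may assume that $\Pr(E)$ converges to some $\alpha$.

Fix $\lambda\in\mathbb R$, and put $w=\tan(\lambda/\sqrt n)$ and
$$Z_k=e^{\mathrm i\lambda S_k/\sqrt n}\big/\cos^k(\lambda/\sqrt n).$$
For large $n$ these variables are uniformly bounded over $k\le n$. They satisfy $Z_k-Z_{k-1}=\mathrm i\,wZ_{k-1}X_k$.

Split $\{1,\dots,n\}$ into $b$ blocks $(l,r]$ of nearly equal length. Within a block, $\mathbb E|Z_{k-1}-Z_l|^2=O(1/b)$. By orthogonality of martingale increments,
$$Z_n-1=\mathrm i\,w\sum_{(l,r]}Z_l\,(S_r-S_l)+\xi,\qquad\mathbb E|\xi|^2=O(1/b),$$
with constants depending only on $\lambda$.

The probability of $E$ given everything up to time $r$ is a function of $M_r$. Conditionally on everything up to time $l$, Lemma B.1 applies to the block. Hence
$$\big|\mathbb E[1_EZ_l(S_r-S_l)]\big|=O\big((nN)^{1/3}\big)=o(\sqrt n).$$
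Letting $n\to\infty$ and then $b\to\infty$ gives $\mathbb E[1_E(Z_n-1)]\to0$. Equivalently,
$$\mathbb E\big[1_Ee^{\mathrm i\lambda S_n/\sqrt n}\big]\to\alpha e^{-\lambda^2/2}.$$
By Lévy's continuity theorem, $\Pr(E,\ S_n>z\sqrt n)\to\alpha\bar\Phi(z)$, a contradiction. □

**Lemma B.3.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $H$. There is an acyclic MDP with $O(H)$ states and two actions, entered at time 1, whose unique exit is reached at a time $T$ such that:*

*(i) some policy has $\Pr(T\ge H)\ge1-2\delta$;*

*(ii) every controller with at most $c\sqrt H$ states has $\Pr(T\ge H)\le3\delta$.*

*Proof.* Choose integers $x,L,B\ge2$, in this order and depending only on $\delta$, such that
$$\bar\Phi(x-1)\le\delta,\qquad\big(1-\tfrac12\bar\Phi(x+1)\big)^L\le\delta,\qquad\frac{L(1+x)}{B-1}\le\delta .$$
For $1\le j\le L$ let $s_j=B^j\lfloor c_1\sqrt H\rfloor$. Here $c_1>0$ is small enough that $\sum_j(2s_j^2+xs_j)\le H-2$ for large $H$.

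The MDP has $L$ consecutive stages. At the start of stage $j$ the agent chooses between two routes to the same next state:

- *Skip* is a deterministic path of length $2s_j^2+xs_j$.
- *Play* consists of $s_j^2$ segments. Each takes 1 or 3 steps according to a fair coin, and its two branches end in the same state.

Let $\Sigma_j$ be the sum of the $s_j^2$ coins of stage $j$, viewed as signs and sampled whether or not the stage is played. Playing changes the travel time by $\Delta_j=\Sigma_j-xs_j$. Append a deterministic path to the exit so that
$$T=H-1+\sum_{j\text{ played}}\Delta_j .$$

Let $G$ be the event that $\sum_{i<j}|\Delta_i|<s_j$ for every $j$. Since $\mathbb E|\Delta_i|\le(1+x)s_i$, Markov's inequality and a union bound give $\Pr(G)\ge1-\delta$.

(i) Play every stage until the running sum of the $\Delta_j$ is positive, and skip all later stages. On $G$, this achieves $T\ge H$ if $\Sigma_j\ge(x+1)s_j$ for some $j$. These $L$ events are independent. For large $H$, each has probability at least $\frac12\bar\Phi(x+1)$ by the central limit theorem. The policy therefore fails with probability at most $2\delta$.

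(ii) If $T\ge H$, then some stage is played. Let $\ell$ be the last one. On $G$ we must have $\Delta_\ell>-s_\ell$, that is, $\Sigma_\ell>(x-1)s_\ell$.

Condition on everything up to a decision to play stage $j$. The branches of each segment rejoin, so the controller's memory values at the ends of the segments form a process of the kind in Lemma B.2. The event that no later stage is played depends on this stage only through the final memory.

Apply Lemma B.2 with $n=s_j^2$, $z=x-1$ and $\eta=\delta/L$, choosing $c$ so that $c\sqrt H\le c_0s_1$. After averaging over the conditioning,
$$\Pr\big(\ell=j,\ \Sigma_j>(x-1)s_j\big)\le\delta\Pr(\ell=j)+\delta/L .$$
Summing over $j$ and adding $\Pr(G^c)$ gives $3\delta$. □

*Proof of Theorem 6.1.* Take $0<\delta<\min\{p/2,\epsilon/7\}$ and $q=p-2\delta$. The initial state moves to *bad* with probability $q$, and otherwise enters the MDP of Lemma B.3. The exit moves to *bad* with probability $q$, and otherwise to a safe sink. The state *bad* also leads to the sink.

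After time 0 at most one hazard remains, so every later window has risk at most $q$. The second hazard falls in the first window exactly when $T<H$. The risk of that window is therefore
$$q+(1-q)\,q\,\Pr(T<H),$$
where the probability refers to the MDP of Lemma B.3.

For the policy in (i), this is at most $q+2\delta=p$. For every controller in (ii), it is at least $2q-q^2-3\delta\ge2p-p^2-7\delta$. □

### B.5 Proof of Theorem 6.3

*Proof.* For statement (2), use the preceding construction with the first hazard removed, the second hazard certain, and $\delta=\epsilon/3$.

For statement (1), set
$$J=\lceil\log_2H\rceil,\qquad\Lambda=4/\epsilon,\qquad\alpha=\epsilon/(4J),\qquad\eta=\epsilon/(8H).$$
For each *level* $0\le j\le J$, let $r_j=2^j$ and $\kappa_j=\Lambda/r_j^2$. We construct smoothed value functions, choose grids for them, define the controller, and bound its risk.

**(1) Smoothed values.** For $f:Y\times\mathbb Z\to[0,1]$, let $\mathcal Bf(y,k)=0$ when $k\le0$. When $k\ge1$, let
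$$\mathcal Bf(y,k)=\min_a\big\{P(F\mid y,a)+K_af(\cdot,k-1)(y)\big\}.$$
The optimal $k$-step risk $R(y,k)$, taken to be 0 for $k\le0$, is nondecreasing in $k$ and satisfies $R=\mathcal BR$.

We also allow a fair random change of the deadline, at a quadratic price:
$$\mathcal G_jf(y,k)=\inf_Z\ \mathbb E\big[f(y,k+Z)+\kappa_jZ^2\big].$$
Here $Z$ ranges over finitely supported, integer-valued variables of mean zero.

Both operators are order-preserving and preserve monotonicity in $k$, and $0\le\mathcal G_jf\le f$. Moreover, $\mathcal G_jf(y,k)+\kappa_jk^2$ is the convex envelope on $\mathbb Z$ of $f(y,k)+\kappa_jk^2$. Consequently the iterates $(\mathcal G_j\mathcal B)^nR$ decrease to a function $V_j$ with the following properties:

- (a) $0\le V_J\le\dots\le V_0\le R$;
- (b) $V_j(y,k)$ is nondecreasing in $k$, and $V_j(y,k)+\kappa_jk^2$ is convex in $k$;
- (c) $V_j\ge\mathcal G_j\mathcal BV_j$.

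**(2) Grids.** Fix $y$. For $j<J$, call $k$ *steep* at $(y,j)$ if
$$V_j(y,k+r_{j+1})-V_j(y,k)>\alpha .$$
At level $J$, call every $k$ steep.

For $j<J$, cover the steep points of $[1,5r_J]$ greedily from the left by intervals of length $r_{j+1}$ that start at steep points. These intervals have disjoint interiors, and $V_j$ rises by more than $\alpha$ on each. So there are at most $1/\alpha$ of them. For $j=J$, use the single interval $[1,5r_J]$. In both cases each interval $[a,b]$ has length at most $5r_j$.

On such an interval consider $g(k)=V_j(y,k)+\kappa_j(k-a)^2$. By (b), the slopes $d_k=g(k+1)-g(k)$, for $a\le k<b$, are nonnegative and nondecreasing. Since $g$ is convex on all of $\mathbb Z$,
$$d_k\le\frac{g(b+r_j)-g(b)}{r_j}\le\frac{37\Lambda}{r_j}.$$

Let $n=\lceil\sqrt{185\Lambda/\eta}\,\rceil=O(\sqrt H/\epsilon)$. Group the unit cells $[k,k+1]$ according to the pair
$$\Big(\big\lfloor n(k-a)/(5r_j)\big\rfloor,\ \big\lfloor nd_kr_j/(37\Lambda)\big\rfloor\Big).$$
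Both coordinates are nondecreasing and lie in $\{0,\dots,n\}$. So there are at most $2n+1$ groups, each an interval. Take their endpoints as grid points.

Within a group, an interior integer is at distance at most $5r_j/n$ from the left endpoint, and the slopes differ by at most $37\Lambda/(r_jn)$. The chord of $g$ therefore exceeds $g$ by at most $185\Lambda/n^2\le\eta$ at each integer. Rounding a steep $k$ without bias to a neighbouring grid point $k'$ thus gives
$$\mathbb E\big[V_j(y,k')+\kappa_j(k'-k)^2\big]\le V_j(y,k)+\eta.\tag{2}$$

**(3) The controller.** Start with $j=0$ and $k=H$. On arriving at a state $y$, do the following.

- *Postpone.* While $k$ is not steep at $(y,j)$, increase $j$ by one and then add $r_j$ to $k$.
- *Round.* If $k\notin[1,5r_J]$, give up. Otherwise round $k$ as in Eq. 2.
- *Act.* Draw $Z$ from a law attaining $\mathcal G_j\mathcal BV_j(y,k)$ to within $\eta$, and add it to $k$. If $k\le0$, give up. Otherwise play an action attaining $\mathcal BV_j(y,k)$ and decrease $k$ by one.

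After giving up, the controller acts arbitrarily.

The first two operations form the memory update. The stored value is the level $j$ and the index of $k$ in the grid for $(y,j)$, from which $k$ is recovered using the current state $y$. Including one state for giving up, the number of memory states is at most
$$1+(J+1)(2n+2)/\alpha=O(\epsilon^{-2}\sqrt H\log^2H).$$

**(4) Risk.** Run the controller until a violation, giving up, or the completion of $H$ transitions. For the analysis, charge $\kappa_jZ^2$ for each random increment $Z$ made at level $j$, whether in rounding or in acting.

Consider $V_j(y,k)$ plus the charges so far, replacing the first term by 1 on a violation and by 0 on giving up. By (a), this quantity starts at most at $R^*$, and each of the at most $J$ postponements raises it by at most $\alpha$. By Eq. 2, each rounding raises its expectation by at most $\eta$. By (c), the same holds for each action together with the ensuing transition. Hence
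$$\Pr(\text{the run ends in a violation})+\mathbb E[\text{charges}]\le R^*+J\alpha+2H\eta=R^*+\epsilon/2.\tag{3}$$

Let $D_j$ be the running sum of the random increments made at level $j$. It is a martingale, and its final second moment is the expected charge at level $j$ divided by $\kappa_j$. Doob's inequality and Eq. 3 give
$$\Pr\big(|D_j|\ge r_j\text{ for some }j\text{ at some point}\big)\le\mathbb E[\text{charges}]/\Lambda\le2/\Lambda=\epsilon/2 .$$

Outside this event $D_0=0$, since $D_0$ is an integer. At every time $t<H$, before the decrement, we then have
$$k=H-t+\sum_{i=1}^{j}(r_i+D_i)\in[1,\ H+4r_J]\subseteq[1,5r_J].$$
So the controller does not give up. Together with Eq. 3, this yields $\Pr(\tau\le H)\le R^*+\epsilon$. □
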